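\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand\thesection{\Roman{section}}
\def\t{\theta}
\def\E{\mathbb{E}}
\newcommand{\pt}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Short-Lived or Delayed?\\ Bailout Stigma with Private Participation Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Che, Choe, and Rhee, the same bailout offer can produce a short-lived stimulus followed by a deeper freeze, or a delayed recovery. We ask which occurs when firms have private costs of participating. If these costs are independent of asset quality, no finite menu of purchase offers pushes any market price below its laissez-faire level. As the costs and their dependence on quality vanish, a transparent menu yields unique limiting payoffs and discounted sales, for every weight $\delta$ on the future. If $\delta<1$ and the offer stays open while the market bids, a moderate offer adds nothing to current trade, and transparency falls strictly short of the best secret bailout. If $\delta\ge1$, or the offer expires before the market opens, transparency replicates secrecy. We assume log-concave quality, a partial freeze, full-support costs, no minimum funding requirement, and a deterministic market price while the offer is open.
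\end{abstract}

\noindent A government that announces a bailout would like to know what will happen next. Che, Choe, and Rhee (2024), henceforth CCR, show that stigma makes this hard to predict. In their model, firms sell assets of privately known quality in two periods, the government bids in the first, and later buyers see who accepted. One offer can support a continuum of {\bf short-lived stimulation} equilibria, in which the later market is thinner than it would have been without a bailout. The same offer can support many {\bf delayed stimulation} equilibria, in which good firms refuse and are rewarded later. CCR conclude that the government may have to overpay to exclude the first kind, and that running several programs deepens the freeze.

Behind this multiplicity lies an indifference. A firm that sells in both periods parts with its assets in any case, so their quality has no bearing on its choice between the government and the market. When both channels are used, all such firms are indifferent. The size of the stigma depends on which of them go where, and the model leaves that open. Actual firms have reasons of their own to lean one way. Participation in the Troubled Asset Relief Program, for example, depended on how much its limits on executive pay mattered to a bank (Bayazitova and Shivdasani (2012)).

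This paper asks which outcome prevails when such private costs settle the choice. We add them to CCR's model and allow any finite menu of programs, any weight $\delta>0$ on the future, and random prices in the markets that open after firms have chosen. Our key assumption is that the costs carry little information about asset quality. Section \ref{sec:model} states the others.

The first finding is that \emph{stigma then cannot deepen the freeze}. If the costs are independent of quality, no market price is below the laissez-faire price, whatever the size of the costs and whatever is disclosed about firms' choices. With bounded dependence there is an explicit floor, which rises to the laissez-faire price as the dependence disappears. Short-lived stimulation therefore requires costs that are informative about quality.

The second finding, our main result, is that the multiplicity of outcomes disappears. Take a transparent menu whose best offer beats the laissez-faire price but would not induce every firm to sell. As the costs and their dependence on quality vanish, payoffs and discounted sales converge to a limit that does not depend on the cost distribution. Only the best offer is taken, and its recipients later receive exactly the laissez-faire price. In CCR's timing with $\delta<1$, \emph{the bailout adds nothing to first-period trade until it has crowded out the entire private market}. CCR describe such a lack of response as an extreme possibility. Here it is the only possibility. When $\delta\ge1$, firms that refuse are later paid the government's price for exactly one period's worth of discounted time, however long the future is.

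The third finding concerns policy in this limit. With $\delta<1$, every such menu falls strictly short of the best secret bailout, although a single offer secures at least a fraction $\delta$ of its gain. Under explicit conditions the best transparent offer is \emph{less} generous than the secret one. The loss can be avoided altogether by setting a deadline. If firms must answer before the private market opens, transparency reproduces the payoffs and discounted sales of secrecy for every $\delta$.

Section \ref{sec:model} sets out the model, and Section \ref{sec:prelim} collects benchmarks and establishes existence. Section \ref{sec:main} contains the price floor and the selection theorem. Section \ref{sec:wel} turns to welfare, Section \ref{sec:lit} to earlier work, and Section \ref{sec:conc} to the limits of the analysis. All proofs are in the Appendix.

\section{Model}\label{sec:model}

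A unit mass of firms each have one asset for sale in each of two periods, $t=1,2$. A firm privately knows the common value $\t\in[0,1]$ of its assets. The distribution $F$ has a continuous, log-concave density $f$ that is positive on $(0,1)$. A sale finances a project with net return $S>0$, so selling at price $p$ yields a gain of $p+S-\t$. We describe a price by its \emph{cutoff} $c=p+S$. We assume $S<1-\E[\t]$, so that the market is partly frozen without intervention.\footnote{CCR also require the price to cover an outlay $I$, which we set to zero. If $I$ is positive but no greater than the laissez-faire price and the program prices, our results apply to the equilibria in which every market trades at a price covering $I$.}

Second-period payoffs have weight $\delta>0$. CCR study the limit $\delta\uparrow1$. As in their model, buyers are competitive and live for one period, and private sales are not observed by later buyers. The second period can therefore stand for many future periods with total weight $\delta$. Buyers in all of them face the same pools of sellers, and a price that varies across them acts as a lottery.

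\medskip\noindent{\it Policy.} In $t=1$ the government offers to buy one asset from any firm under one of $J$ programs, with cutoffs $g_1>\dots>g_J$. We write $g=g_1$ and $p_g=g-S$. Option $j=0$ is to refuse, which leaves the firm free to sell privately. Second-period buyers see one of finitely many labels, drawn from a distribution that depends only on the option chosen. The policy is \emph{transparent} if the label is the option itself.

We consider two timings. Under an \emph{open offer}, which is CCR's timing, firms see the first-period market bids before they choose. Under a \emph{deadline}, which is the timing of Tirole (2012), they choose first and the first-period market then opens for those that refused.

\medskip\noindent{\it Participation costs.} A firm that joins program $j$ bears a private cost $\eta_j$, which may be negative, and $\eta_0=0$. Given $\t$, the vector $\eta=(\eta_1,\dots,\eta_J)$ has a law $G(\cdot|\t)$ with an everywhere positive density. The costs have \emph{dependence at most $K$} if
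\[
G(E|\t)\le K\,G(E|\t')\qquad\text{for all Borel sets $E$ and all }\t,\t'.
\]
Thus $K=1$ means that costs and quality are independent.

\medskip\noindent{\it Equilibrium.} Let $\kappa$ be the distribution of the first-period market cutoff, and $\nu_j$ that of the second-period cutoff after option $j$. Before costs, the options yield
\begin{equation}\label{eq:u}
\begin{aligned}
u_0(\t)&=\int(c-\t)^+\kappa(dc)+\delta\int(c-\t)^+\nu_0(dc),\\
u_j(\t)&=g_j-\t+\delta\int(c-\t)^+\nu_j(dc),\qquad j\ge1.
\end{aligned}
\end{equation}
Expected discounted sales under option $j$ are $-u_j'(\t)$. We write $U=\max_ju_j$, and $\sigma_j(\t)$ for the probability that type $\t$ chooses $j$.

A \emph{pool} is a function $w:[0,1]\to[0,1]$ giving the share of each type present in a market. The first-period market has pool $\sigma_0$, and each label has a pool that is a nonnegative combination of the $\sigma_j$. Labels that are never issued are discarded. The volume and profit of a winning bid with cutoff $x$ are
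\[
M_w(x)=\int_0^xw\,dF,\qquad \pi_w(x)=\int_0^x(\t+S-x)\,w(\t)\,dF(\t).
\]
We write $M_j$ and $\pi_j$ when $w=\sigma_j$. A cutoff $c\in[S,1+S]$ is \emph{competitive} for $w$ if $\pi_w(c)=0$ and $\pi_w(x)\le0$ for all $x>c$. An equilibrium satisfies three conditions.
\begin{description}
\item[(a)] Each firm chooses an option that maximizes $u_j(\t)-\eta_j$.
\item[(b)] In each market that opens after this choice, the distribution of the cutoff is supported on cutoffs that are competitive for that market's pool.
\item[(c)] Under an open offer, the first-period market has a deterministic cutoff $k\in[S,1+S]$ with $\pi_0(k)=0$. No higher bid is profitable when firms reoptimize and later prices are held fixed.
\end{description}
CCR also exclude higher bids that exactly break even. Our conditions are weaker, so our restrictions on equilibria hold under theirs as well.

\section{Preliminary Analysis}\label{sec:prelim}

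\subsection{Two Benchmarks}

Let $D(x)=\int_0^x(x-S-\t)\,dF(\t)$ be the loss from buying from all types below $x$ at price $x-S$. Under laissez-faire the cutoff in each period is the positive zero $\t_0$ of $D$, and the price is $p_0=\t_0-S$. Following CCR, we assume throughout that
\[
\t_0<g<1 .
\]

Under a single secret offer without participation costs, types below $g$ sell at $p_g$ in $t=1$, and types below $\t_0$ sell at $p_0$ in $t=2$ (CCR, Theorem 2). Type $\t$ gains
\begin{equation}\label{eq:secret}
(g-\t)^++\delta(\t_0-\t)^+ .
\end{equation}

\subsection{Pools and Existence}

Let $R(h,x)=\int_h^x(\t+S-x)\,dF(\t)$ be the profit from bidding $x\ge h$ for the types above $h$.

\begin{lemma}\label{lem:basic}\
\begin{description}
\item[(i)] $D$ has a unique positive zero $\t_0\in(S,1)$. It is negative on $(0,\t_0)$ and positive above $\t_0$. On $[\t_0,1)$, $D'=F-Sf$ is positive and strictly increasing.
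\item[(ii)] If $x>\t_0$ and $w$ is positive and nonincreasing on $[0,\min\{x,1\}]$, then $\pi_w(x)<0$.
\item[(iii)] If $M_w(1)>0$ and $c$ is competitive for $w$, then $M_w(c)>0$.
\item[(iv)] Let $h\in[\t_0,1)$ and $w=1$ on $(h,1]$. On $[h,\infty)$, $\pi_w$ is concave and is positive between any two zeros. Hence at most one competitive cutoff lies in $[h,\infty)$.
\item[(v)] For $h\in[\t_0,1)$ there is $\Gamma(h)>h+S$ such that $R(h,\cdot)$ is positive on $(h,\Gamma(h))$ and negative above $\Gamma(h)$. The function $\Gamma$ is continuous and strictly increasing.
\end{description}
\end{lemma}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

The number $\Gamma(h)$ is the cutoff of a market from which all types below $h$ have been removed. Truncated at one, it is the function that CCR call $\gamma$.

\begin{lemma}\label{lem:exist}
If costs are independent of quality, every transparent menu has an equilibrium, for every $\delta>0$ and under either timing.
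\end{lemma}
\begin{proof} See Appendix \ref{app:exist}. \end{proof}

\section{Stigma with Private Participation Costs}\label{sec:main}

\subsection{A Floor under Market Prices}

Define
\[
\underline\t(K)=\min\big\{c\ge S:\ D(c)+(K-1)\,\E[(c-S-\t)^+]\ge0\big\}.
\]
By Lemma \ref{lem:basic}(i), $\underline\t(1)=\t_0$, and $\underline\t(K)\to\t_0$ as $K\downarrow1$.

\begin{theorem}[Price floor]\label{thm:floor}
Suppose costs have dependence at most $K$. For any menu, labeling rule, timing, and $\delta>0$, every equilibrium market cutoff is at least $\underline\t(K)$. In particular, with independent costs no market price is below $p_0$, and every type below $\t_0$ sells in both periods.
\end{theorem}
\begin{proof} See Appendix \ref{app:floor}. \end{proof}

Consider the lowest price paid in any market. A firm willing to sell at that price sells in every contingency, so its quality does not enter its ranking of the options. With independent costs, the firms that sell at that price are then a representative sample of all firms willing to do so. Such a sample breaks even only at $p_0$.

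In each of CCR's short-lived equilibria, the types that sell in both periods lie below a threshold $\hat\t<\t_0$ (their Theorem 3). The same is true of their equilibria with several active transparent programs (proof of their Theorem 5(iv)). By Theorem \ref{thm:floor}, none of these can be approached as $K\to1$. Stigma survives in the sense that recipients may be paid less than other firms. With independent costs, however, the whole gap is a premium for the others.

\subsection{The Selected Outcome}

Consider a sequence of cost distributions with dependence at most $K_n\to1$ along which $\eta\to0$ in probability, and choose any equilibrium for each. By compactness there is a subsequence along which $\kappa^n$ and the $\nu_j^n$ converge weakly and the $\sigma_j^n$ converge weak$^*$ in $L^\infty$. We call any such limit a \emph{purified equilibrium}. One exists for every transparent menu, by Lemma \ref{lem:exist}. An option is \emph{used} if a positive mass of firms choose it. Let
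\[
\bar g=(1-\delta)\t_0+\delta\,\Gamma(\t_0).
\]

\begin{theorem}[Selection]\label{thm:select}
Fix a transparent menu with $\t_0<g<1$. Every purified equilibrium has the following properties.
\begin{description}
\item[(i)] The most generous program is used, and no other program is. Its recipients are offered $p_0$ in $t=2$ with probability one.
\item[(ii)] Under an open offer with $\delta<1$, define $(h,b)$ by
\begin{equation}\label{eq:hb}
(1-\delta)h+\delta b=g,\qquad
\begin{cases}h=\t_0&\text{if }g\le\bar g,\\ b=\Gamma(h)&\text{if }g>\bar g.\end{cases}
\end{equation}
Firms that refuse are offered $b-S$ in $t=2$. Types below $\t_0$ sell in both periods, types in $(\t_0,h)$ sell only to the government, types in $(h,b)$ sell only in $t=2$, and higher types never sell. Private first-period volume is $R(h,b)/(b-\t_0)$, which is positive if and only if $g<\bar g$.
\item[(iii)] Under an open offer with $\delta\ge1$, the first-period market price is $p_0$. In $t=2$, firms that refuse are offered $p_g$ with probability $1/\delta$ and $p_0$ otherwise.
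\item[(iv)] Under a deadline, firms that refuse are offered only $p_g$ or $p_0$. The expected discounted weight of the periods in which they are offered $p_g$ is one.
\end{description}
In cases (iii) and (iv), almost every type has the same payoff and expected discounted sales as under a secret offer of $p_g$.
\end{theorem}
\begin{proof} See Appendix \ref{app:select}. \end{proof}

Since $\Gamma$ is continuous and increasing and $\Gamma(h)>h$, system \eqref{eq:hb} has exactly one solution. Payoffs and discounted sales are thus unique in every case. In case (ii) the timing of sales is unique as well. In cases (iii) and (iv) the theorem does not determine it.

To see why a moderate offer has no immediate effect, suppose $\delta<1$ and the private market is active. The low types that go to the market and those that go to the government are alike, and both groups are priced at $p_0$. They are indifferent only if the later price $p_2$ for refusing satisfies $p_g+\delta p_0=p_0+\delta p_2$. Now take a type above $\t_0$. It gains $g-\t$ from the bailout and $\delta(p_2+S-\t)^+$ from waiting. The two gains are equal at $\t_0$, and the second falls more slowly in $\t$. So every firm that the bailout was meant to bring into the market refuses it, and the government buys only assets that would have been sold anyway. A higher offer draws more low types away from the private market, which improves the pool of refusers and raises $p_2$. Current trade starts to rise only when no such types remain.

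If $\delta>1$, a sure reward for refusing cannot work in this way. The gain from waiting would fall faster in $\t$ than the gain from accepting, so the good firms needed to justify the reward would accept. The reward must be paid with probability at most $1/\delta$. If it were paid less often than that, all types above $\t_0$ would refuse, and buyers would overbid $p_0$. Under a deadline the first-period market becomes one more market that opens after the choice. The total weight of such markets is then $1+\delta>1$, and the same reasoning applies for every $\delta$.

These arguments presume simple price distributions. The proof must handle arbitrary lotteries for every pool. It must also exclude one configuration that respects the price floor, in which the first-period market matches the open offer and there is no stigma at all.

\subsection{An Example with Uniform Quality}

Let $F(\t)=\t$ and $S=1/4$, as in CCR's example. Then $\t_0=1/2$, $p_0=1/4$, and $\Gamma(\t_0)=1$. The price floor of Theorem \ref{thm:floor} is $p_0/\sqrt K$. A price twenty percent below $p_0$ therefore requires $K\ge25/16$.

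Under an open offer with $\delta<1$ we have $\bar g=(1+\delta)/2$. For $g\le\bar g$, first-period trade stays at $1/2$. Second-period trade is $b=1/2+(p_g-p_0)/\delta$, and private first-period volume is $(1-b)/2$. With $\delta=0.9$, the government can offer up to $0.7$, nearly three times the market price, without financing any additional current investment.

\section{The Cost of Transparency and the Best Transparent Bailout}\label{sec:wel}

As in CCR, welfare is the discounted surplus from investment less $\lambda>0$ times the government's deficit. We evaluate it at the purified equilibrium. A secret offer with cutoff $c$ raises welfare above laissez-faire by
\[
v(c)=S\,[F(c)-F(\t_0)]-\lambda D(c).
\]
We assume that the best secret bailout is interior: there is $\t^*\in(\t_0,1)$ with $(1+\lambda)Sf(\t^*)=\lambda F(\t^*)$. Write $p^*=\t^*-S$ and $v^*=v(\t^*)$.

\begin{theorem}[Cost of transparency]\label{thm:wel}
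Consider purified equilibria of transparent menus with $\t_0<g<1$.
\begin{description}
\item[(i)] Under a deadline, or under an open offer with $\delta\ge1$, the single offer $p^*$ is optimal and gains $v^*$.
\item[(ii)] Under an open offer with $\delta<1$, the gain is $(1-\delta)v(h)+\delta v(b)$, with $(h,b)$ given by \eqref{eq:hb}. It is always strictly below $v^*$, and some single offer gains at least $\delta v^*$.
\item[(iii)] In case (ii), suppose also that $\t^*<\Gamma(\t_0)$ and $\delta>v^*/[2v^*-v(\Gamma(\t_0))]$. Then the unique optimal value of $p_g$ is $p_0+\delta(p^*-p_0)<p^*$. It gains exactly $\delta v^*$ and leaves first-period trade at its laissez-faire level.
\end{description}
\end{theorem}
\begin{proof} See Appendix \ref{app:wel}. \end{proof}

Part (ii) shows what transparency does. It replaces the cutoff $g$ of a secret bailout by two cutoffs, $h<g<b$, with the same weighted mean. The government would like both to equal $\t^*$ and cannot arrange this. Under the conditions of part (iii), whose threshold for $\delta$ is below one, it gives up on the first period and aims at $b=\t^*$. Each unit added to the offer raises the later price by $1/\delta$, so it offers less than it would in secret.

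In the uniform example with $\lambda=1/2$, we have $v(c)=(c-1/2)(1-c)/4$ for $c\le1$, and $p^*=1/2$. Part (iii) applies whenever $1/2<\delta<1$, and the best open offer is $(1+\delta)/4$. The government then buys three quarters of the assets sold in $t=1$, and none of those sales is new.

\section{Related Literature}\label{sec:lit}

Philippon and Skreta (2012) and Tirole (2012) study interventions in which participation reveals information to a private market. Ennis (2019) examines the equilibria of the former model for a given discount window, and Gorton and Ordo\~nez (2020) make a case for secret lending. The closest work is CCR. The environment, the two kinds of equilibria, and the idea that refusing a bailout is a valuable signal are theirs. So is the equivalence between delayed stimulation and secrecy as $\delta\uparrow1$. They remove short-lived stimulation by raising the offer. Theorem \ref{thm:select} gives a unique outcome at every offer they consider and for every $\delta$. It also shows exactly when their equivalence holds after purification: it fails for an open offer with $\delta<1$ and holds otherwise.

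The perturbation is that of Harsanyi (1973), and the idea that it stops players from conditioning on payoff-irrelevant information is well known. Bhaskar, Mailath, and Morris (2013) use it to justify Markov equilibria. Diehl and Kuzmics (2021) use it against influential cheap talk by a sender with state-independent preferences. Theorem \ref{thm:floor} applies the same idea. In our setting, however, quality is irrelevant to the choice only on an endogenous set of types, so signaling survives, and the main work lies in finding its form.

Perturbations that depend on the sender's type can give different answers, as Steg, Garashli, Greinecker, and Kuzmics (2024) show for cheap talk. Tirole's refinement, under which market sales fail with small probability, is of that kind and sends the worst assets to the government. The index $K$ bounds how much of such sorting a perturbation can generate.

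\section{Conclusion}\label{sec:conc}

Whether a transparent bailout deepens a freeze depends on what decides the choice of firms that would sell in any case. If the deciding factor is unrelated to asset quality, it does not. If that factor is also small, the outcome is unique. A government that discounts the future then obtains only a delayed effect from a moderate open offer, and can recover the full value of a secret bailout by setting a deadline.

Near independence is a substantive assumption. Conditions whose burden rises with asset value, such as warrants, may violate it. For those we have no selection theorem, and we have a price floor only when the dependence is bounded. The results therefore point to an empirical question: among firms that stay in the funding market, how strongly is the burden of a program's conditions related to the quality of their assets?

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
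\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix: Proofs}

We write $\pt{c}$ for the unit mass at $c$. Put $m_0=\kappa+\delta\nu_0$, $m_j=\delta\nu_j$ for $j\ge1$, and $Z_j=\supp m_j$. Formula \eqref{eq:u} defines $u_j$ on all of $[0,\infty)$. Each $u_j$ is convex, has second derivative $m_j$ in the sense of measures, and has slope $-(1+\delta)$ below $\min Z_j$. We write $\Delta=u_1-u_0$. For any pool, $\pi_w$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:der}
\pi_w'(x)=Sw(x)f(x)-M_w(x),
\end{equation}
where the first term is zero for $x>1$. Finally, $\sum_j\pi_j=-D$.

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(i) We have $F(x)/f(x)=\int_0^xf(x-y)/f(x)\,dy$. By log-concavity the integrand is nondecreasing in $x$, so $F/f$ is strictly increasing on $(0,1)$ (compare Bagnoli and Bergstrom (2005)). Thus $D'=F(1-Sf/F)$ changes sign at most once, from negative to positive. Also $D<0$ on $(0,S]$, and $D(x)=x-S-\E[\t]>0$ for $x\ge1$. So the positive zero is unique, lies in $(S,1)$, and comes after the sign change. From there on, both factors of $D'$ are positive and increasing.

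(ii) The claim is clear if $x\ge1+S$. Otherwise $(\t+S-x)w(\t)\le(\t+S-x)w(x-S)$ for every type $\t\le x$. Hence $\pi_w(x)\le-w(x-S)D(x)<0$.

(iii) Let $y$ be the lowest point of the support of $w\,dF$. Then $\pi_w(y+S)>0$, so $c>y+S$.

(iv) By \eqref{eq:der}, $\pi_w'$ equals $-D'$ plus a constant on $(h,1)$, so it is strictly decreasing there. It does not jump up at $1$, and it equals $-M_w(1)<0$ beyond $1$. Thus $\pi_w$ is concave on $[h,\infty)$ and is constant on no interval there. The claims follow.

(v) $R(h,\cdot)$ vanishes at $h$, is positive on $(h,h+S]$, and is negative from $1+S$ on. By (iv) it has exactly one further zero, at which it changes sign. Continuity of $\Gamma$ follows from that of $R$. Let $h<h'$. If $\Gamma(h)\le h'+S$, then $\Gamma(h)<\Gamma(h')$. Otherwise every type in $(h,h')$ causes a loss at the cutoff $\Gamma(h)$. Then $R(h',\Gamma(h))>0$, and again $\Gamma(h)<\Gamma(h')$. $\square$

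\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}

Set $\nu_j=\pt{\t_0}$ for all $j\ge1$. Given a probability measure $\nu$ on $[\t_0,1+S]$, set $\nu_0=\nu$. Set $\kappa=\pt{\t_0}$ under an open offer and $\kappa=\nu$ under a deadline, and let firms choose optimally. For $j\ge1$ the difference $u_j-u_1$ is constant. Hence $\sigma_0(\t)$ is a positive, continuous, decreasing function of $\Delta(\t)$, and each other $\sigma_j(\t)$ is a positive, increasing function of $\Delta(\t)$. The function $\Delta$ is constant on $[0,\t_0]$ and concave on $[\t_0,\infty)$. In particular, $\pi_j(\t_0)=0$ for all $j$.

Let $B(\nu)$ be the set of cutoffs in $[\t_0,1+S]$ that are competitive for $\sigma_0$. It contains the largest zero of $\pi_0$. Weak convergence of $\nu$ gives locally uniform convergence of $\pi_0$, so $B$ has a closed graph. The map sending $\nu$ to the set of probability measures on $B(\nu)$ therefore has a closed graph and nonempty convex values. Such a map from a compact convex subset of a locally convex space to itself has a fixed point (Glicksberg (1952)). Fix one.

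We claim that $\Delta$ is nonincreasing. If not, its smallest maximizer $c$ exceeds $\t_0$. Since $\Delta$ is not affine near $c$, we have $c\in\supp\nu$ and $\pi_0(c)=0$. But $\sigma_0$ is nonincreasing below $c$, which contradicts Lemma \ref{lem:basic}(ii). So each $\sigma_j$ with $j\ge1$ is nonincreasing, and by the same lemma $\pi_j<0$ above $\t_0$. This verifies (b).

Under an open offer, a first-period bid $x>\t_0$ attracts a type $\t\le x$ when
\[
x+\delta\Big[\int(c-\t)^+\nu(dc)-(\t_0-\t)^+\Big]\ge\max_{j\ge1}(g_j-\eta_j).
\]
The bracket is nonincreasing in $\t$, so the bid loses money by Lemma \ref{lem:basic}(ii). This verifies (c). $\square$

\section{Proof of Theorem \ref{thm:floor}}\label{app:floor}

Let $c$ be the lowest cutoff in the support of any market, and let $w$ be the pool of a market in which it occurs. All the $u_j$ have the same slope below $c$. Hence there are sets $E_j$, not depending on $\t$, such that $\sigma_j(\t)=G(E_j|\t)>0$ for every type $\t\le c$. On these types, therefore, $\underline w\le w\le K\underline w$, where $\underline w>0$ is the infimum of $w$ over them. Use the lower bound for types above $c-S$ and the upper bound for types below it. This gives
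\[
0=\pi_w(c)\ge-\underline w\,\big\{D(c)+(K-1)\E[(c-S-\t)^+]\big\}.
\]
So $c\ge\underline\t(K)$. $\square$

\section{Proof of Theorem \ref{thm:select}}\label{app:select}

Along the convergent subsequence, $u_j^n$, $M_j^n$, and $\pi_j^n$ converge pointwise. They have a common Lipschitz constant, so they converge locally uniformly. Each point in the support of a weak limit is a limit of support points. With Theorem \ref{thm:floor} and the fact that $\eta\to0$, this gives three properties of the limit.
\begin{description}
\item[(L1)] $\sum_j\sigma_j=1$, and $\sigma_j=0$ almost everywhere on $\{u_j<U\}$.
\item[(L2)] $Z_j\subset[\t_0,1+S]$, and $\pi_j=0$ on $Z_j$.
\item[(L3)] Every point of $\supp\nu_j$ is competitive for $\sigma_j$. Under a deadline, every point of $Z_0$ is competitive for $\sigma_0$. Under an open offer, $\kappa=\pt{k}$ for some $k$.
\end{description}
Steps 1--4 use only these properties. Step 5 returns to the sequence.

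\medskip\noindent\emph{Step 1. $\pi_j(\t_0)=0$ for all $j$. If a program $j\ge1$ is used, then $M_j(\t_0)>0$ and $\min Z_j=\t_0$.}

Let $c_j=\min Z_j$, and let $a$ be the largest number such that $U$ is affine on $[0,a]$. By (L2), $\t_0\le a<\infty$, and the slope there is $-(1+\delta)$.

Suppose $M_j(a)>0$. On $[0,a]$ the function $u_j-U$ is convex and nonpositive, and by (L1) it vanishes at an interior point. So it vanishes throughout, and $c_j\ge a$. Since $u_j$ is affine on $[0,c_j]$, the definition of $a$ gives $u_j<U$ on $(a,c_j]$. Almost no type in that interval chooses $j$, so $\pi_j(c_j)=0$ becomes
\[
\pi_j(a)=M_j(a)(c_j-a)\ge0 .
\]
This also holds if $M_j(a)=0$. The sum over $j$ is $-D(a)\le0$. Hence $a=\t_0$, every $\pi_j(\t_0)$ is zero, and $c_j=\t_0$ whenever $M_j(\t_0)>0$.

If $j\ge1$ is used, then $M_j(c_j)>0$ by (L3) and Lemma \ref{lem:basic}(iii). At a type $\t<c_j$ with $u_j(\t)=U(\t)$, the function $U$ has a supporting line of slope $-(1+\delta)$, so $\t\le a$. Thus $M_j(\t_0)>0$.

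\medskip\noindent\emph{Step 2. Program 1 is used, and no other program is.}

Suppose $j\ge2$ is used, and let $c=\max Z_j$. For $\t\ge c$ we have $u_j(\t)=g_j-\t<u_1(\t)$, and by continuity $u_j<u_1$ also slightly below $c$. So $\pi_j$ has slope $-M_j(1)<0$ near $c$ and is positive just below $c$. By (L3), $Z_j=\{c\}$, and by Step 1, $c=\t_0$. Then (L2) gives $u_j<u_1$ everywhere, contrary to (L1).

If program 1 were also unused, we would have $\pi_0=-D$ and $Z_0=\{\t_0\}$. Then $\Delta\ge g-\t_0>0$ on $[0,\t_0]$, again contrary to (L1). We conclude that
\begin{equation}\label{eq:facts}
\sigma_0+\sigma_1=1,\qquad\pi_0+\pi_1=-D,\qquad M_1(\t_0)>0,\qquad\pi_1\le0\ \text{ on }[\t_0,\infty).
\end{equation}
In particular, $Z_0$ and $Z_1$ share no point above $\t_0$.

\medskip\noindent\emph{Step 3. $\nu_1=\pt{\t_0}$, and $\{\Delta<0\}=(h,\infty)$ for some $h\ge\t_0$. Moreover, either {\rm(A)} $\Delta=0$ on $[0,h]$, or {\rm(B)} $\Delta$ is positive somewhere in $[\t_0,h)$ and $M_0(h)=0$.}

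We use the following observation twice.
\begin{quote}
$(*)$ Let $i\in\{0,1\}$, and let $(x,z)$ be a component of $\{u_i<u_{1-i}\}$ with $\Delta(x)=0$. If $\pi_i(x)\le0$ and $M_i(x)>0$, then $z=\infty$ and $m_i((x,\infty))=0$.
\end{quote}
Indeed, $\sigma_i=0$ on $(x,z)$, so $\pi_i$ is strictly decreasing and negative there. By (L2), $m_i$ has no mass there. Hence $u_i-u_{1-i}$ is concave on $[x,z)$. It is zero at $x$ and negative afterwards, so it cannot return to zero.

The function $\Delta$ is constant on $[0,\t_0]$, and it is nonnegative there because $M_1(\t_0)>0$. It equals $g-\t<0$ for $\t\ge1+S$. Every component of $\{\Delta<0\}$ thus starts at or above $\t_0$, and by \eqref{eq:facts} we may apply $(*)$ to it with $i=1$. So $\{\Delta<0\}=(h,\infty)$ and $Z_1\subset[\t_0,h]$.

Suppose (A) holds. Then $m_0=m_1$ on $(\t_0,h)$. Their supports are disjoint there, so both vanish there. Also $\Delta$ is not convex near $h$, so $h\in Z_0$. If $h>\t_0$, this implies $h\notin Z_1$. Hence $Z_1=\{\t_0\}$.

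Suppose (A) fails, and take any $\t$ with $\Delta(\t)>0$. We claim that $M_0(\t)=0$. If not, the component of $\{\Delta>0\}$ containing $\t$ has a left endpoint $x$ with $M_0(x)>0$. Then $x>0$, so $\Delta(x)=0$ and $x\ge\t_0$. Since $\Delta\ge0$ to the left of $x$ and $\Delta>0$ just to the right, $\Delta$ is not concave near $x$. So $x\in Z_1$ and $\pi_0(x)=-D(x)\le0$. Now $(*)$ with $i=0$ gives $\Delta>0$ on $(x,\infty)$, which is false. This proves the claim.

Let $z=\sup\{\t:\Delta(\t)>0\}$, so that $z>\t_0$ and $M_0(z)=0$. Then $\pi_1=-D$ on $[0,z]$, and so $\pi_1<0$ on $(\t_0,z+\xi)$ for some $\xi>0$. Thus $Z_1$ misses that interval, and $\Delta$ is concave on $[\t_0,z+\xi)$. It is positive somewhere in $[\t_0,z)$ and zero at $z$, so it is negative just after $z$. Hence $z=h$, (B) holds, and again $Z_1=\{\t_0\}$.

Steps 2 and 3 prove part (i).

\medskip\noindent\emph{Step 4. The prices are those stated in (ii)--(iv), unless the offer is open and}
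\begin{equation}\label{eq:exc}
k=g,\qquad\nu_0=\nu_1=\pt{\t_0}.
\end{equation}

By Step 3, for $\t\ge\t_0$,
\begin{equation}\label{eq:Delta}
\Delta(\t)=g-\t-\int(c-\t)^+m_0(dc),
\end{equation}
which is concave. In particular $h\le g<1$. Since $\sigma_0=1$ above $h$, Lemma \ref{lem:basic}(iv) applies to $\sigma_0$.

In case (B), $\pi_0=R(h,\cdot)$ above $h$. By Lemma \ref{lem:basic}(iii) and (v), the only competitive cutoff for $\sigma_0$ is $b=\Gamma(h)$. By concavity the left derivative of $\Delta$ at $h$ is negative, which means $m_0([h,\infty))<1$. By (L3), the offer must be open, with $\delta<1$, $k<h$, and $\nu_0=\pt{b}$. The equation $\Delta(h)=0$ now reads $g=(1-\delta)h+\delta\Gamma(h)$. Since $h>\t_0$, we have $g>\bar g$. Private first-period volume is $M_0(k)=0$.

In case (A), let $s=m_0((\t_0,\infty))$. From \eqref{eq:Delta}, $\Delta(\t_0)=0$, and $\Delta\le0$, we obtain
\[
\int(c-\t_0)\,m_0(dc)=g-\t_0,\qquad 0<s\le1 .
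\]
If the offer is open and $k>\t_0$, these relations force \eqref{eq:exc}. Otherwise every point of $Z_0\setminus\{\t_0\}$ is competitive, and by Step 3 it lies in $[h,\infty)$. So there is exactly one such point $b$, and $s(b-\t_0)=g-\t_0$. There are two possibilities.
\begin{itemize}
\item If $s=1$, then $b=g$ and $m_0=\pt{g}+\delta\pt{\t_0}$. Under an open offer $k=\t_0$, so this requires $\delta\ge1$ and $\nu_0(\{g\})=1/\delta$.
\item If $s<1$, then $h=\t_0$ by \eqref{eq:Delta}. By Lemma \ref{lem:basic}(iv), $\t_0$ is not competitive for $\sigma_0$. A deadline would then give $s=1+\delta$. So the offer is open, $k=\t_0$, $\nu_0=\pt{b}$, and $\delta=s<1$. From $\pi_0(\t_0)=\pi_0(b)=0$ we get
\[
M_0(\t_0)(b-\t_0)=R(\t_0,b).
\]
This gives the private volume. It also gives $b\le\Gamma(\t_0)$, that is, $g\le\bar g$, with equality exactly when that volume is zero.
\end{itemize}
Case (B) and these two possibilities require mutually exclusive conditions on the timing, $\delta$, and $g$. The parameters therefore determine which one occurs.

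\medskip\noindent\emph{Step 5. Configuration \eqref{eq:exc} is not a purified equilibrium.}

Suppose it is. Then $h=g$, $\pi_0(g)=0$, and $\pi_0\le0$ on $[\t_0,\infty)$. Also $M_0(\t_0)>0$ by Lemma \ref{lem:basic}(iii). Let $x_n=\max\supp\nu_1^n$, and pass to a subsequence with $x_n\to x$. Then $x\ge\t_0$ and $\pi_1(x)=0$. Since $\pi_1(g)=-D(g)<0$ and $\sigma_1=0$ above $g$, we have $x<g$.

Let $\rho_n(\t)=G^n(\{\eta:\eta_1<\Delta^n(\t)\}\,|\,0)$. This is the probability that type $\t$ would prefer program 1 to refusing if it had the cost distribution of type $0$. It is continuous in $\t$, and
\[
\sigma_1^n\le K_n\rho_n,\qquad\sigma_0^n\le K_n(1-\rho_n).
\]
Since $K_n\to1$ and $\sigma_0+\sigma_1=1$, it follows that $\rho_n\to\sigma_1$ weak$^*$. On $(x_n,k_n)$ the slope of $u_1^n$ is $-1$ and that of $u_0^n$ is at most $-1$. So $\rho_n$ is nondecreasing on $[x_n,k_n]$. We may therefore take $\sigma_1$ to be nondecreasing, and $\sigma_0$ nonincreasing, on $(x,g)$.

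We claim that the right derivative $\pi_0'(x+)$ is at most zero. If $x=\t_0$, this holds because $\pi_0(\t_0)=0$ and $\pi_0\le0$ above $\t_0$. Let $x>\t_0$. Since $\nu_1^n\to\pt{\t_0}$, for large $n$ the support of $\nu_1^n$ contains a point below $x_n$. So $\pi_1^n\le0=\pi_1^n(x_n)$ just to the left of $x_n$. By \eqref{eq:der}, the derivative of $\pi_1^n$ is at most the continuous function $SK_n\rho_nf-M_1^n$, which therefore cannot be negative at $x_n$:
\[
SK_n\rho_n(x_n)f(x_n)\ge M_1^n(x_n).
\]
Since $\rho_n$ is nondecreasing on $[x_n,k_n]$, passing to the limit gives $S\sigma_1(x+)f(x)\ge M_1(x)$. Thus $\pi_1'(x+)\ge0$ and $\pi_0'(x+)\le-D'(x)<0$. The claim follows.

For almost every $y\in(x,g)$, \eqref{eq:der} and the monotonicity of $\sigma_0$ give
\[
\pi_0'(y)\le\pi_0'(x+)-\sigma_0(y)\,[D'(y)-D'(x)].
\]
If $\sigma_0(y)>0$, the right side is negative by Lemma \ref{lem:basic}(i). If $\sigma_0(y)=0$, then $\pi_0'(y)=-M_0(y)<0$. Hence $\pi_0(g)<\pi_0(x)=-D(x)\le0$, contradicting $\pi_0(g)=0$.

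\medskip\noindent\emph{Step 6. Sales and payoffs.}

By Step 2 and continuity, $U=\max\{u_0,u_1\}$ on $[0,1]$. By (L1), expected discounted sales equal $-U'$ almost everywhere. In case (ii), all cutoffs are at least $\t_0$, types in $(\t_0,h)$ accept, types above $h$ refuse, and $k\le h$. This gives the stated pattern of sales and
\begin{equation}\label{eq:U}
U(\t)=\delta(\t_0-\t)^++(1-\delta)(h-\t)^++\delta(b-\t)^+ .
\end{equation}
In cases (iii) and (iv), $m_0=\pt{g}+\delta\pt{\t_0}$, so $U=u_0$ is the secret payoff \eqref{eq:secret}. $\square$

\section{Proof of Theorem \ref{thm:wel}}\label{app:wel}

On $(0,1)$ we have $v'=f\,[(1+\lambda)S-\lambda F/f]$, and above $1$ we have $v'=-\lambda$. Since $F/f$ is strictly increasing, $v$ rises strictly from $v(\t_0)=0$ to $v^*$ and then falls strictly.

Suppose $U(\t)=\int(c-\t)^+m(dc)$ for a measure $m$ on $[\t_0,\infty)$. Total discounted sales are $\int F\,dm$, so the surplus from investment is $S\int F\,dm$. Private buyers break even, so the deficit equals the firms' gains less this surplus:
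\[
\int\big\{\E[(c-\t)^+]-SF(c)\big\}\,m(dc)=\int D\,dm\ge0 .
\]
Laissez-faire corresponds to $m=(1+\delta)\pt{\t_0}$. When $m$ has mass $1+\delta$, the welfare gain is therefore $\int v\,dm$.

For part (i), \eqref{eq:secret} shows that the gain is $v(g)$, which is maximized at $g=\t^*$.

For part (ii), \eqref{eq:U} gives the formula. Since $h<b$, they cannot both equal $\t^*$, so the gain is below $v^*$. If $\t^*\le\Gamma(\t_0)$, put $h=\t_0$. Otherwise choose $h\in(\t_0,\t^*)$ with $\Gamma(h)=\t^*$. In either case the offer $g=(1-\delta)h+\delta\t^*$ lies in $(\t_0,1)$ and induces the pair $(h,\t^*)$. It gains $(1-\delta)v(h)+\delta v^*\ge\delta v^*$.

For part (iii), an offer $g\le\bar g$ gains $\delta v(b)$. This is uniquely maximized at $b=\t^*$, that is, at $p_g=p_0+\delta(p^*-p_0)$. An offer $g>\bar g$ has $b>\Gamma(\t_0)>\t^*$, so it gains at most $(1-\delta)v^*+\delta v(\Gamma(\t_0))$. By the condition on $\delta$, this is less than $\delta v^*$. $\square$

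\end{document}
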